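# Exact Age of Information in Multi-Source M/M/c and M/PH/c Queueing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates from different sensors often wait in one buffer for a pool of servers, and may then be delivered out of order. We study the stationary age of information (AoI) of independent Poisson sources sharing a stable, infinite-buffer, first-come first-served (FCFS) queue with any number $c$ of identical servers. For exponential service times with a common rate, we derive closed forms for the average AoI and the Laplace transform of the AoI. For source-dependent phase-type service times, we derive an exact finite-matrix expression. For general service times with finite means, we prove that the AoI distribution is the limit of its phase-type approximations. We also prove that it lies stochastically between the infinite-server AoI and that AoI plus an independent waiting time. Finally, for exponential service with a common rate and a fixed traffic share of the source, we show that the age-optimal load is $1-(1+o(1))\sqrt{(\ln c)/c}$ as $c\to\infty$.

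## I. Introduction

Monitoring and control applications act on the newest measurement that has reached them. On its way, a measurement usually competes with packets of other sensors for a shared resource. This resource often consists of several parallel units, such as the channels of a link or the processors of an edge server.

The age of information (AoI) quantifies the resulting staleness. It is the time since the generation of the freshest update held by the destination [1]. With parallel servers, a packet can be overtaken by a later one, in which case its delivery does not reduce the AoI. An exact analysis must therefore account for both the backlog created by the other sources and the reordering created by the servers.

### A. Related Works

The single-source M/M/1 first-come first-served (FCFS) queue was analyzed in [1], and its multi-source version was introduced in [2]. Moltafet, Leinonen, and Codreanu [3] identified a dependence that had been overlooked in [2] and obtained the exact average AoI of the multi-source M/M/1 queue. Their expression contains a double integral of a double series of transient probabilities. Kaul and Yates [4] gave a closed form. Inoue and Takine [5] derived the AoI transform of the multi-source M/G/1 queue with source-dependent service times. Inoue and Mandjes [6] allowed the source of interest to be a renewal process and also gave stochastic bounds. All these results concern one server.

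For parallel servers, the authors of [7] derived the average AoI of the single-source M/M/$\infty$ queue, and an approximation and bounds for M/M/2; see also [8] for out-of-order delivery. Preemptive parallel servers were studied in [9], [10]. Akar and Ulukus [11] used absorbing Markov chains to obtain the AoI distribution of the multi-source M/M/$c$/$c$ system, which has no buffer. The closest multi-server work is the recent preprint [12]. It applies quasi-birth-death (QBD) methods to an infinite-buffer FCFS M/M/$c$ queue with a single source and unreliable servers. We therefore claim no priority for the single-source exponential case. We know of no earlier exact result for several sources sharing an infinite FCFS buffer and $c\ge2$ servers.

### B. Contributions

We extend the exact result of [3] from one server to any number of servers, and from the mean to the distribution. For Poisson sources and a stable queue, we obtain:

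1. a closed form for exponential service with a common rate, involving only finite sums and $c$ square roots;
2. an exact matrix expression for source-dependent phase-type (PH) service;
3. for general service with finite means, convergence of the PH approximations and two-sided stochastic bounds, where the upper bound sharpens the Poisson case of that in [6] even for $c=1$;
4. for exponential service with a common rate, an approximation whose relative error vanishes uniformly in the arrival rates as $c\to\infty$, and the asymptotics of the age-optimal load for a fixed traffic share.

For service times that are not PH, we obtain a limit and bounds, but no finite formula.

### C. Organization

Section II gives the model and states the theorems. Section III reduces the AoI to a first delivery time. Sections IV and V treat exponential and PH service, respectively. Section VI proves the approximation results, Section VII examines special cases, and Section VIII concludes.

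## II. System Model and Summary of Results

Finitely many independent sources share an infinite FCFS buffer and $c\ge1$ identical non-preemptive servers. Source $\ell$ generates packets as a Poisson process of rate $\lambda_\ell>0$. Its service times are independent copies of a positive random variable $S_\ell$ with distribution function $F_\ell$ and finite mean. We study source 1 and write

$$\lambda=\sum_\ell\lambda_\ell,\qquad p=\frac{\lambda_1}{\lambda},\qquad q=1-p,\qquad \rho=\frac1c\sum_\ell\lambda_\ell\mathbb E[S_\ell].$$

Throughout, $\rho<1$, and the queue is in the stationary regime obtained by starting it empty in the remote past [13], [14]. The stationary waiting time is denoted by $W$.

**Definition 1** (AoI). Let $t_{1,i}$ and $t'_{1,i}$ be the generation and delivery times of packet $i$ of source 1. The AoI of source 1 is
$$\Delta_1(t)=t-\max\{t_{1,i}:t'_{1,i}\le t\}.$$

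### A. Average AoI

Let $A$ have the stationary distribution of $\Delta_1(t)$. By ergodicity of the input, the time-average AoI is $\Delta_1=\mathbb E[A]$. We work with

$$\Phi(s)=\int_0^\infty e^{-sx}\Pr(A>x)\,dx,\qquad s\ge0. \tag{1}$$

It gives both the average AoI, $\Delta_1=\Phi(0)$, and the Laplace transform, $\mathbb E[e^{-sA}]=1-s\Phi(s)$ for $s>0$.

### B. Summary of the Main Results

In the *multi-source M/M/$c$ model*, all service times are exponential with a common rate, which we take to be 1 by the choice of time unit. Then $\rho=\lambda/c$. For $n\le c$, the probability of $n$ packets in the system is $\pi_n=\pi_0\lambda^n/n!$, and

$$\pi_0^{-1}=\sum_{n=0}^{c-1}\frac{\lambda^n}{n!}+\frac{\lambda^c}{c!(1-\rho)},\qquad C=\frac{\pi_c}{1-\rho},\qquad \Pr(W>x)=Ce^{-(c-\lambda)x}. \tag{2}$$

These are the classical Erlang formulas [15].

For $q>0$, let $w_n=(\lambda/q)^n/n!$. Write $(a)_j=a(a+1)\cdots(a+j-1)$, with $(a)_0=1$. For $k=0,\dots,c-1$, define the following quantities, whose dependence on $k$ is suppressed:

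$$r=c-k-1,\qquad P_n=\sum_{j=0}^n\binom nj q^{n-j}\frac{(s+k+\lambda_1)_j}{\lambda^j},\qquad B_n=\sum_{j=0}^nw_jP_j,$$

$$\xi=\frac{s+c+\lambda-\sqrt{(s+c+\lambda)^2-4\lambda q(c-k)}}{2\lambda},\qquad d=s+c-\lambda\xi .$$

In terms of these, set

$$H_k(s)=\sum_{n=0}^{r-1}\frac{B_n^2}{\lambda w_nP_nP_{n+1}}+\frac{(B_r+\lambda w_rP_r/d)^2}{\lambda w_rP_r(P_{r+1}-\xi P_r)}+\frac{\lambda^2w_r}{(s+c-\lambda)d^2}. \tag{3}$$

**Theorem 1.** *In the multi-source M/M/$c$ model with $q>0$, for every $c\ge1$ and $s\ge0$,*

$$\Phi(s)=\frac{C}{s+c-\lambda}+\pi_0\sum_{k=0}^{c-1}\frac{(-\lambda_1/q)^k}{k!}H_k(s). \tag{4}$$

*In particular, the average AoI is (4) at $s=0$. For a single source, $\Phi(s)$ is the limit of (4) as $q\downarrow0$ with $\lambda$ fixed.*

*Proof:* See Sections III and IV.

**Theorem 2.** *Suppose that each $F_\ell$ is a PH distribution with $f_\ell$ phases, and let $f=f_1+\sum_\ell f_\ell$. For every $c\ge1$ and $s\ge0$,*

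$$\Phi(s)=y_*u+\frac{y_0R_s}{\lambda}\Big[(I-R_s)^{-1}\big((I-R)^{-1}\mathbf 1+R_sDN\hat u\big)+Du+R_sY(u-\hat u)\Big]. \tag{5}$$

*The vectors and matrices have order $\binom{c+f}{f}$. They are defined in Section V-A through two matrix quadratic equations and finite linear systems.*

*Proof:* See Sections III and V.

For general service times, let $A^\infty$ be the AoI of source 1 with infinitely many servers. Its distribution is

$$\Pr(A^\infty>x)=\exp\Big(-\lambda_1\int_0^xF_1(t)\,dt\Big). \tag{6}$$

Define $\Delta_1^{\rm app}=\mathbb E[A^\infty]+\mathbb E[W]$, and let $\le_{\rm st}$ denote the usual stochastic order.

**Theorem 3.** *The following hold in the multi-source M/G/$c$ model.*

*(i) With $A^\infty$ and $W$ independent,*
$$A^\infty\le_{\rm st}A\le_{\rm st}A^\infty+W. \tag{7}$$
*Hence $\mathbb E[A^\infty]\le\Delta_1\le\Delta_1^{\rm app}$.*

*(ii) Fix $c$ and the arrival rates. If $F_\ell^{(n)}\to F_\ell$ weakly and in first moment for every $\ell$, then the corresponding AoI converges in distribution to $A$. If the second moments also converge to $\mathbb E[S_\ell^2]<\infty$, then the average AoI converges to $\Delta_1$.*

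*Proof:* See Section VI-A.

Approximating sequences as in (ii) can be chosen to be PH [15, Thm. III.4.2]. Thus (5) determines the M/G/$c$ AoI distribution as a limit.

**Theorem 4.** *Consider the multi-source M/M/$c$ model, and let $\varepsilon_c=\sqrt{(\ln c)/c}$.*

*(i) There is an absolute constant $c_0$ such that, for all $c\ge c_0$ and all arrival rates with $\rho<1$,*
$$(1-\varepsilon_c)\Delta_1^{\rm app}\le\Delta_1\le\Delta_1^{\rm app}.$$

*(ii) Fix $p\in(0,1]$, and let $\rho_c^*$ be any minimizer of $\Delta_1$ over $\rho\in(0,1)$. As $c\to\infty$,*
$$1-\rho_c^*\sim\varepsilon_c,\qquad \min_\rho\Delta_1=\sqrt{\frac{\pi}{2pc}}\Big(1+\big(\tfrac12+o(1)\big)\varepsilon_c\Big).$$

*Proof:* See Section VI-B.

## III. AoI in a Multi-Source M/G/c Queueing Model

In this section, we express the AoI in a form that does not require deciding which deliveries are obsolete. Call a packet *new* if it is generated after time 0, and *old* otherwise. Let
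$$\tau=\min\{t'_{1,i}:t_{1,i}>0\}$$
be the first delivery time of a new source 1 packet. We start from the following familiar observation.

**Lemma 1.** *$A$ and $\tau$ have the same distribution.*

*Proof:* For $x>0$, the events $\{\Delta_1(x)\ge x\}$ and $\{\tau>x\}$ both say that no new source 1 packet is delivered by time $x$. By stationarity, $\Pr(A\ge x)=\Pr(\tau>x)$. The two distribution functions thus agree outside a countable set, and hence everywhere. ∎

Let $V\ge0$ be the first time at which fewer than $c$ old packets remain, and let $J$ be the number of arrivals in $(0,V]$. Under FCFS, new packets do not affect old ones, and no new packet starts service before $V$. This has three consequences.

- $V$ is the virtual waiting time at 0. It is distributed as $W$, because Poisson arrivals see time averages.
- Given the old packets, $J$ is Poisson with mean $\lambda V$.
- Given the old packets and $J$, the pairs (source, service time) of the new packets are still independent with their original law, and the arrivals after $V$ are Poisson.

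Since $\tau\ge V$, Lemma 1 gives

$$\Phi(s)=\mathbb E\Big[\int_0^Ve^{-st}dt\Big]+\mathbb E\Big[e^{-sV}\int_0^{\tau-V}e^{-st}dt\Big]. \tag{8}$$

At time $V$, every remaining old packet is in service. From then on, the buffer contains only new packets, so a single counter describes it.

We also need the standard monotonicity of the Kiefer–Wolfowitz vector [13]. This is the sorted vector of the workloads of the $c$ servers, and its smallest entry is the virtual waiting time.

**Lemma 2.** *Deleting packets or shortening service times does not increase any entry of the workload vector at any time.*

*Proof:* Between arrivals, each entry decreases at unit rate until it reaches zero. At an arrival, the service time is added to the smallest entry and the vector is sorted again. Both maps are nondecreasing in the vector, and the second is nondecreasing in the service time. Deleting a packet amounts to setting its service time to zero. The claim follows by induction for queues started empty at time $-T$, and then by letting $T\to\infty$. ∎

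## IV. Exact Expression for the AoI in a Multi-Source M/M/c Queueing Model

In this section, we prove Theorem 1. By (2), the first term of (8) is $C/(s+c-\lambda)$.

For the second term, describe the system by $(i,n)$, where $i\le c-1$ is the number of old packets and $n\ge i$ is the total number of packets. Let $u_{i,n}$ be the conditional mean of $\int_0^{\tau-V}e^{-st}dt$ given the state $(i,n)$ at time $V$.

For $n<c$, the event that $V=0$ and the state is $(n,n)$ has probability $\pi_n$. If $V>0$, the state is $(c-1,c-1+J)$. Since $C(c-\lambda)=\lambda\pi_{c-1}$, we have

$$\mathbb E[e^{-sV};V>0,J=j]=\int_0^\infty\lambda\pi_{c-1}e^{-(s+c)v}\frac{(\lambda v)^j}{j!}dv=\pi_{c-1}z^{j+1}, \tag{9}$$

where $z=\lambda/(s+c)$. Therefore,

$$\Phi(s)=\frac{C}{s+c-\lambda}+\sum_{n=0}^{c-1}\pi_nu_{n,n}+\pi_{c-1}\sum_{j\ge0}z^{j+1}u_{c-1,c-1+j}. \tag{10}$$

The main step is to split this two-dimensional problem into $c$ one-dimensional ones. For $0\le k<c$, let $\Gamma_k(t)$ count the departures in $(0,t]$ from an M/M/$(c-k)$ queue with arrival rate $\lambda$. This auxiliary queue need not be stable. Let $\mathbb E_n$ denote expectation when it starts with $n$ packets, and define

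$$v^{(k)}_n=\int_0^\infty e^{-(s+k)t}\,\mathbb E_n\big[q^{\Gamma_k(t)}\big]dt. \tag{11}$$

The probability of a departure within one time unit is bounded away from zero over all initial states, and $q<1$. Hence $v_n^{(k)}$ is bounded in $n$, even when $s+k=0$.

**Lemma 3.** *For $q>0$,*
$$u_{i,n}=q^{-i}\sum_{k=0}^i\binom ik(-p)^kv^{(k)}_{n-k}. \tag{12}$$

*Proof:* Measure time from $V$. Let $\Gamma(t)$ count all departures by time $t$, and let $O(t)$ count the old packets still present. The number of new packets that have departed is $\Gamma(t)-i+O(t)$. Given the initial state $(i,n)$,

$$\begin{aligned}\Pr(\tau-V>t)&\overset{(a)}=q^{-i}\,\mathbb E\big[q^{\Gamma(t)}(1-p)^{O(t)}\big]\\&\overset{(b)}=q^{-i}\sum_{\mathcal K}(-p)^{|\mathcal K|}\,\mathbb E\big[q^{\Gamma(t)};\text{ all packets of }\mathcal K\text{ are present at }t\big]\\&\overset{(c)}=q^{-i}\sum_{k=0}^i\binom ik(-p)^ke^{-kt}\,\mathbb E_{n-k}\big[q^{\Gamma_k(t)}\big],\end{aligned}$$

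where $\mathcal K$ ranges over the subsets of the $i$ old packets.

Equality (a) holds because all sources have the same service law. The source labels of the new packets are thus independent of the evolution of the queue, and each label differs from 1 with probability $q$. Equality (b) is the binomial expansion. For (c), a given set of $k$ old packets stays in service throughout $[0,t]$ with probability $e^{-kt}$. Conditionally on this event, the other packets form an M/M/$(c-k)$ queue on $[0,t]$, started with $n-k$ packets.

Multiplying by $e^{-st}$ and integrating gives (12). ∎

**Lemma 4.** *For $q>0$, $0\le k<c$, and $r=c-k-1$, the denominators in (3) are positive, and*
$$\sum_{n=0}^rw_nv_n^{(k)}+w_r\sum_{j\ge0}z^{j+1}v^{(k)}_{r+j}=H_k(s). \tag{13}$$

*Proof:* See Appendix A.

We now substitute (12) into (10) and use

$$\pi_iq^{-i}\binom ik(-p)^k=\pi_0\frac{(-\lambda_1/q)^k}{k!}\,w_{i-k},\qquad k\le i\le c-1.$$

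For each $k$, the coefficient of $\pi_0(-\lambda_1/q)^k/k!$ is the left side of (13). This proves (4).

Finally, $\Pr(\tau>t)$ is the probability generating function, evaluated at $q$, of the number of new packets delivered by time $t$. For fixed $\lambda$, the law of this number does not depend on $q$. Dominated convergence gives the limit $q\downarrow0$ and completes the proof of Theorem 1. ∎

**Remark 1.** For $q=0$, the limit can be avoided. Conditioning on the first transition gives
$$(s+\lambda+\min(n,c))\,u_{i,n}=1+\lambda u_{i,n+1}+i\,u_{i-1,n-1}. \tag{14}$$
If $n\ge c+i$, all servers stay busy until $\tau$. Then $u_{i,n}=\bar u_i$, where $(s+c)\bar u_i=1+i\bar u_{i-1}$. Thus (14) is a finite recursion, run upward in $i$ and downward in $n$, and the series in (10) has a geometric tail. In particular, the single-source average AoI is a rational function of $\rho$.

## V. Exact Expression for the AoI in a Multi-Source M/PH/c Queueing Model

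In this section, we prove Theorem 2. The source labels now influence the queue, so we reveal the label of a packet when it enters service. We then treat $\tau-V$ as an absorption time, in the spirit of [11], and use standard QBD theory [16], [17].

### A. Definition of the Matrices

Give the sources disjoint phase sets, and discard any phase that is never visited. Add a *primed* copy of the phases of source 1, to be used by its new packets. Then $\tau$ is the first service completion from a primed phase.

A *configuration* is a multiset of at most $c$ phases, describing the packets in service. It is *full* if it has size $c$, and *plain* if it has no primed phase. Define the following matrices on the configurations.

- The off-diagonal entries of $L$ are the rates of phase changes. The entry $-L(x,x)$ is the total rate of phase changes and completions in $x$.
- $D$ contains the rates of completions from unprimed phases. Each such completion removes one phase.
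- For non-full $x$, the row $N(x,\cdot)$ is the law of $x$ with the initial phase of a new packet added. That packet belongs to source $\ell$ with probability $\lambda_\ell/\lambda$. The rows of full configurations are zero.
- $N^\circ$ is defined like $N$, but uses the unprimed phases for source 1.

Below, the products $DN$ and $DN^\circ$ are formed before any restriction to a subset of configurations. Objects defined on a subset are extended by zeros, and $\mathbf 1$ is the all-ones column vector.

Without primes, the number of waiting packets and the configuration form the usual M/PH/$c$ chain. Let the row vector $y_*$ contain its stationary probabilities of non-full configurations. Let $y_j$ contain those of full configurations with $j$ waiting packets. The matrix-geometric theorem [16] states that $y_j=y_0R^j$. Here $R$ has spectral radius less than 1 and is the minimal nonnegative solution of

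$$\lambda I+R(L-\lambda I)+R^2DN^\circ=0 \tag{15}$$

on the full plain configurations. The vectors $y_*$ and $y_0$ are determined by the balance equations of the states with an empty buffer, together with normalization.

On all full configurations, let $G$ be the minimal nonnegative solution of the first equation below, and define $\hat u$ by the second:

$$\lambda G^2+(L-(s+\lambda)I)G+DN=0,\qquad \hat u=(sI-L-DN)^{-1}\mathbf 1. \tag{16}$$

On all configurations, set

$$u=\big((s+\lambda)I-L-D-\lambda N-\lambda G\big)^{-1}\big(\mathbf 1+\lambda(I-G)\hat u\big), \tag{17}$$

$$R_s=\lambda R(\lambda I+sR)^{-1},\qquad Y=\sum_{j\ge0}R_s^jDNG^j. \tag{18}$$

We show below that the inverses exist, that $G$ is substochastic, and that $R_s$ has spectral radius less than 1. Hence $Y$ is the unique solution of the linear equation $Y=DN+R_sYG$.

### B. Evaluation of the Transform

Let $X$ be the configuration of the old packets remaining at time $V$. Define the row vectors $\omega_j(s)$ by
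$$\omega_j(s)(x)=\mathbb E[e^{-sV};V>0,J=j,X=x].$$
The next lemma replaces (9).

**Lemma 5.** *For $s\ge0$, the matrix $R_s$ exists and has spectral radius less than 1. Moreover,*

$$\omega_j(s)=\frac{y_0R_s^{j+1}D}{\lambda},\qquad \mathbb E\Big[\int_0^Ve^{-st}dt\Big]=\frac{y_0R_s(I-R_s)^{-1}(I-R)^{-1}\mathbf 1}{\lambda}. \tag{19}$$

*Proof:* See Appendix B.

After time $V$, kill the chain at a primed completion, and also at an independent rate $s$. Let $u_j(x)$ be its mean lifetime when it starts with $j$ waiting packets and configuration $x$. This is the conditional mean of $\int_0^{\tau-V}e^{-st}dt$.

**Lemma 6.** *The inverses in (16) and (17) exist, and $u_0=u$. On the full configurations,*
$$u_j=\hat u+G^j(u-\hat u),\qquad j\ge0. \tag{20}$$

*Proof:* From any state, a primed completion can be reached by completing at most one service, starting a primed packet, and completing that packet. There are finitely many configurations, and the rates do not depend on $j$ for $j\ge1$. The probability of being killed within one time unit is therefore bounded away from zero, and the $u_j$ are uniformly bounded.

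The same argument applies to a system with an inexhaustible backlog. Its configuration has subgenerator $L+DN-sI$, so $\hat u$ exists and is its vector of mean lifetimes.

The minimal solution $G$ of (16) is the matrix of probabilities of first passage one level down before killing [17]. In particular, it is substochastic. Start the actual system with $j\ge1$ waiting packets, and couple it with the backlogged system. Their configurations and killing times agree until the actual buffer first empties. The probabilities of reaching that instant alive, by configuration, are given by $G^j$. Hence $u_j-\hat u=G^j(u_0-\hat u)$.

Conditioning on the first transition from a state with an empty buffer gives
$$((s+\lambda)I-L)u_0=\mathbf 1+Du_0+\lambda Nu_0+\lambda\big(\hat u+G(u_0-\hat u)\big).$$
This is the linear system in (17). The matrix $L+D+\lambda N+\lambda G-(s+\lambda)I$ has nonnegative off-diagonal entries and nonpositive row sums. The row sum is negative in every configuration that allows a primed completion. Such a configuration is reachable from every configuration through transitions of $L$, $D$, and $N$. The matrix is thus a transient subgenerator, and it is invertible. ∎

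If $V>0$ and $J=j\ge1$, one new packet starts service at time $V$, and $j-1$ packets keep waiting. The second term of (8) therefore equals

$$y_*u+\omega_0(s)u+\sum_{j\ge1}\omega_j(s)Nu_{j-1}.$$

By (19) and (20), this is

$$y_*u+\frac{y_0R_s}{\lambda}\Big[Du+R_s(I-R_s)^{-1}DN\hat u+R_sY(u-\hat u)\Big].$$

Adding the second expression in (19) gives (5) and proves Theorem 2. ∎

## VI. Approximate Expressions for the AoI in a Multi-Source M/G/c Queueing Model

### A. General Service Times

We first prove Theorem 3(i). Let $\Pi$ be the Poisson process of triples (generation time, source, service time), and let
$$\mathcal R_x=\{(t,1,\sigma):t>0,\ t+\sigma\le x\}.$$
By Lemma 1 applied with infinitely many servers, we may realize $A^\infty$ as the minimum of $t+\sigma$ over the new source 1 packets. The count $\Pi(\mathcal R_x)$ is Poisson with mean $\lambda_1\int_0^xF_1(t)dt$, which gives (6). This mean is continuous in $x$, so the minimizing packet is almost surely unique. If $W_*$ is its waiting time in the $c$-server queue, then

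$$A^\infty\le\tau\le A^\infty+W_*. \tag{21}$$

The first inequality is the lower bound in (7).

Let $\mathsf w(t,\Pi)$ be the virtual waiting time just before $t$. It is distributed as $W$. We have

$$\begin{aligned}\Pr(A^\infty+W_*>x)&\overset{(a)}=\lambda_1\int_0^\infty\!\!\int_0^\infty\Pr\big(\Pi(\mathcal R_{t+\sigma})=0,\ t+\sigma+\mathsf w(t,\Pi)>x\big)F_1(d\sigma)\,dt\\&\overset{(b)}\le\lambda_1\int_0^\infty\!\!\int_0^\infty\Pr\big(\Pi(\mathcal R_{t+\sigma})=0\big)\Pr(t+\sigma+W>x)\,F_1(d\sigma)\,dt\\&\overset{(c)}=\Pr(A^\infty+W>x),\end{aligned}$$

where the summands in the last line are independent.

Equality (a) is the Mecke equation [18, Thm. 4.1]. For (b), conditioning a Poisson process to have no point in a set gives the same law as deleting its points in that set. By Lemma 2, this deletion cannot increase $\mathsf w(t,\Pi)$. Equality (c) holds because, again by the Mecke equation, $\lambda_1\Pr(\Pi(\mathcal R_{t+\sigma})=0)F_1(d\sigma)dt$ is the law of the minimizing packet. Together with (21), this proves (7).

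We next prove Theorem 3(ii). Use the same arrivals in all systems, and generate the service times of each packet from a common uniform variable through the quantile functions. Then $S_\ell^{(n)}\to S_\ell$ almost surely and in $L^1$. Under the second-moment assumption, the convergence also holds in $L^2$. Every subsequence therefore has a further subsequence along which the service times
$$\bar S_\ell=S_\ell+\sum_n|S_\ell^{(n)}-S_\ell|$$
have load less than 1 and, in the second case, finite second moments. It suffices to prove convergence along such a subsequence.

The queue with service times $\bar S_\ell$ has a finite stationary workload, and its interarrival times are unbounded. It is thus empty with positive probability. By ergodicity, it is almost surely empty at some negative time. By Lemma 2, all the coupled queues are empty at that time, and their first delivery times satisfy $\tau^{(n)},\tau\le\bar\tau<\infty$.

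Only finitely many packets arrive between that time and $\bar\tau$, and their delivery times are continuous functions of their service times. Hence $\tau^{(n)}\to\tau$ almost surely. With finite second moments, the dominating queue has a finite mean waiting time [15, Ch. XII], so $\mathbb E[\bar\tau]<\infty$ by part (i). Dominated convergence then gives the convergence of the means. ∎

**Remark 2.** For $c=1$ and a Poisson source, the upper bound of [6, Thm. 8] is the independent sum of $W$, $S_1$, and an exponential variable of rate $\lambda_1$. The last two terms represent $t+\sigma$ for the first new source 1 packet. Since $A^\infty$ is the minimum of $t+\sigma$ over all new source 1 packets, the upper bound in (7) is at least as tight.

### B. Exponential Service Times and Many Servers

We now prove Theorem 4. Let
$$g(t)=t-1+e^{-t},\qquad M(x)=\int_0^\infty e^{-xg(t)}dt,$$
so that $\mathbb E[A^\infty]=M(\lambda_1)$. The function $M$ is decreasing and convex. Since $g$ is convex and $g(0)=0$, the product $xM(x)=\int_0^\infty e^{-xg(t/x)}dt$ is nondecreasing. As $g(t)=t^2/2+O(t^3)$ near zero, Laplace's method gives

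$$M(x)=\sqrt{\frac{\pi}{2x}}+O(1/x),\qquad -xM'(x)\sim\frac12\sqrt{\frac{\pi}{2x}}\qquad(x\to\infty). \tag{22}$$

The following lower bound complements (7) at high loads.

**Lemma 7.** *In the multi-source M/M/$c$ model,*
$$\Delta_1\ge M(pc)+\big(1-\rho(1-\rho)\big)\mathbb E[W]. \tag{23}$$

*Proof:* See Appendix C.

By (2), $\mathbb E[W]=C/(c(1-\rho))$, which is increasing in $\rho$. We estimate it at $\rho=1-\varepsilon$, where $\varepsilon=\theta\varepsilon_c$ and $\theta>0$ is fixed. If $Z$ is Poisson with mean $c\rho$, then
$$C=\frac{\Pr(Z=c)/\varepsilon}{\Pr(Z<c)+\Pr(Z=c)/\varepsilon}.$$
Chebyshev's inequality gives $\Pr(Z<c)\to1$. Stirling's formula and $c\varepsilon^3\to0$ give $\Pr(Z=c)\sim(2\pi c)^{-1/2}c^{-\theta^2/2}$, which is $o(\varepsilon)$. Hence

$$\mathbb E[W]\Big|_{\rho=1-\theta\varepsilon_c}\sim\frac{c^{-(1+\theta^2)/2}}{\sqrt{2\pi}\,\theta^2\ln c}. \tag{24}$$

*Part (i).* The upper bound follows from (7). For the lower bound, note that $M(pc)=M(\lambda_1/\rho)\ge\rho M(\lambda_1)$ and $1-\rho(1-\rho)\ge\rho$. Thus (23) gives $\Delta_1\ge\rho\Delta_1^{\rm app}$, which settles the case $\rho\ge1-\varepsilon_c$. For $\rho<1-\varepsilon_c$, relations (7), (22), and (24) give

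$$\frac{\Delta_1^{\rm app}-\Delta_1}{\Delta_1^{\rm app}}\le\frac{\mathbb E[W]}{M(\lambda_1)}\le\frac{\mathbb E[W]\big|_{\rho=1-\varepsilon_c}}{M(c)}=O\Big(\frac1{\sqrt c\,\ln c}\Big).$$

The last bound depends only on $c$ and is less than $\varepsilon_c$ for all large $c$.

*Part (ii).* By Theorem 1 and Remark 1, $\Delta_1$ is continuous in $\rho$. By (7) and (23), it diverges at both ends of $(0,1)$. A minimizer therefore exists.

Let $\delta(\rho)=\Delta_1-M(pc)$ and $\kappa_c=-pcM'(pc)$. Convexity of $M$, (7), and (23) yield

$$\max\Big\{\kappa_c(1-\rho),\ \tfrac34\mathbb E[W]\Big\}\le\delta(\rho)\le M(pc\rho)-M(pc)+\mathbb E[W]. \tag{25}$$

By (22), $\kappa_c\varepsilon_c$ is of order $\sqrt{\ln c}/c$. At $\rho=1-\varepsilon_c$, the right side of (25) is $(1+o(1))\kappa_c\varepsilon_c$, by the mean value theorem, (22), and (24). Thus
$$\delta(\rho_c^*)\le(1+o(1))\kappa_c\varepsilon_c,$$
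and the left side of (25) gives $1-\rho_c^*\le(1+o(1))\varepsilon_c$.

Now fix $\theta\in(0,1)$. For every $\rho\ge1-\theta\varepsilon_c$, the value $\delta(\rho)$ is at least three quarters of the left side of (24). That quantity is of larger order than $\kappa_c\varepsilon_c$, so $1-\rho_c^*>\theta\varepsilon_c$ for all large $c$.

We conclude that $1-\rho_c^*\sim\varepsilon_c$, and then (25) gives $\delta(\rho_c^*)\sim\kappa_c\varepsilon_c$. Substituting (22), and using $1/c=o(\kappa_c\varepsilon_c)$, gives the stated minimum. ∎

## VII. Validation and Special Cases

### A. Multi-Source M/M/1 Queueing Model

For $c=1$ and $s=0$, we have $P_0=P_1=B_0=1$ and $(1-\xi)d=p$. Equivalently, $d$ is the positive root of $d^2-(1-\lambda)d=\lambda_1$. Formula (4) becomes

$$\Delta_1=\frac{\lambda}{1-\lambda}+\frac{(1-\lambda)(d+\lambda)^2}{\lambda_1d}+\frac{\lambda^2}{d^2}=\frac{\lambda}{1-\lambda}+\frac{\lambda+(1-\lambda)(d+\lambda)}{\lambda_1}.$$

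This evaluates the average AoI of [3, Thm. 1]. It agrees with the exponential case of [5, Cor. 1], whose root $\gamma$ equals $d+\lambda-1$.

### B. M/M/2 Queueing Model

For a single source, (10) and (14) give

$$\Delta_1=\frac1{2\rho}+\frac1{1+\rho}+\frac{\rho^2}{1-\rho^2}-\frac{\rho^3}{(1+\rho)^2}.$$

For two sources with $\lambda_1=\lambda_2=1/2$, we have $\pi_0=C=1/3$, $H_0(0)\approx9.78885$, and $H_1(0)\approx1.61651$. Theorem 1 gives $\Delta_1\approx3.0574$. Solving the chain of Section V, which does not use Lemma 3, gives the same value. The bounds of Theorem 3 are approximately $2.8214$ and $3.1547$.

## VIII. Conclusions

We derived the AoI transform of a Poisson source that shares a stable FCFS queue, with any number of identical servers, with other Poisson sources. The expression is in closed form for exponential service with a common rate, and in finite-matrix form for source-dependent PH service. For general service, the average AoI exceeds its infinite-server value by at most the mean waiting time. In a large M/M/$c$ system with a fixed traffic share, the age-optimal load leaves asymptotically $\sqrt{c\ln c}$ servers idle on average, whatever that share is.

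## Appendix: Proofs of Lemmas 4, 5, and 7

### A. Proof of Lemma 4

Write $v_n=v_n^{(k)}$, $\sigma=s+k$, and $m=c-k=r+1$. Conditioning on the first transition in (11) gives

$$(\sigma+\lambda+\min(n,m))v_n=1+\lambda v_{n+1}+q\min(n,m)v_{n-1}. \tag{26}$$

*The states $n\ge m$.* Here (26) has the constant solution $v_\infty=1/(s+c-qm)$ and the characteristic polynomial $\lambda x^2-(s+c+\lambda)x+qm$. This polynomial is positive at 0 and negative at 1. Its smaller root is therefore $\xi\in(0,1)$, and its other root exceeds 1. Since $v_n$ is bounded,

$$v_{r+j}=v_\infty+\xi^j(v_r-v_\infty),\qquad j\ge0. \tag{27}$$

The quadratic equation also gives $(1-\xi)d=s+c-qm$. Thus $d>0$, $(1-\xi)v_\infty=1/d$, and $v_{r+1}=\xi v_r+1/d$. Using $z/(1-z\xi)=\lambda/d$ and $z/(1-z)=\lambda/(s+c-\lambda)$, we obtain

$$\sum_{j\ge0}z^{j+1}v_{r+j}=\frac{\lambda v_r}{d}+\lambda v_\infty\Big(\frac1{s+c-\lambda}-\frac1d\Big)=\frac{\lambda v_r}{d}+\frac{\lambda^2}{(s+c-\lambda)d^2}. \tag{28}$$

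*The states $n\le r$.* The $P_n$ are rescaled Charlier polynomials, which also arise in the classical transient analysis of M/M/$c$ queues [19]. Their exponential generating function is
$$\varphi(x)=e^{qx}(1-x/\lambda)^{-(\sigma+\lambda_1)}.$$
It satisfies $(\lambda-x)\varphi'=(\sigma+\lambda-qx)\varphi$. Comparing coefficients gives

$$(\sigma+\lambda+n)P_n=\lambda P_{n+1}+qnP_{n-1}. \tag{29}$$

By induction, $P_{n+1}\ge P_n\ge1$. In particular, $P_{r+1}-\xi P_r>0$.

For $n\le r$, multiply (26) by $w_nP_n$ and (29) by $w_nv_n$, and subtract. Since $qnw_n=\lambda w_{n-1}$ for $n\ge1$, the resulting equations telescope to

$$\lambda w_n(P_{n+1}v_n-P_nv_{n+1})=B_n,\qquad 0\le n\le r. \tag{30}$$

Write $w_nv_n=(B_n-B_{n-1})v_n/P_n$, with $B_{-1}=0$. Summation by parts and (30) give

$$\sum_{n=0}^rw_nv_n=\sum_{n=0}^{r-1}\frac{B_n^2}{\lambda w_nP_nP_{n+1}}+\frac{B_rv_r}{P_r}. \tag{31}$$

Finally, inserting $v_{r+1}=\xi v_r+1/d$ into (30) at $n=r$ yields
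$$v_r=\frac{B_r+\lambda w_rP_r/d}{\lambda w_r(P_{r+1}-\xi P_r)}.$$
Adding $w_r$ times (28) to (31) and substituting this value gives (3). ∎

### B. Proof of Lemma 5

We first locate the eigenvalues of $R$ on the full plain configurations. Suppose that $\eta R=\zeta\eta$ with $\eta\ne0$. Then $|\zeta|<1$, and (15) gives $\zeta\ne0$ and
$$\eta(L+\zeta DN^\circ)=\lambda(1-1/\zeta)\eta.$$
The matrix $L+DN^\circ$ is a generator. By Gershgorin's theorem, the eigenvalues of $L+\zeta DN^\circ$ therefore have nonpositive real parts, so $\operatorname{Re}(1/\zeta)\ge1$. Hence $\lambda I+sR$ is invertible for $s\ge0$. The eigenvalues $(1/\zeta+s/\lambda)^{-1}$ of $R_s$ have modulus at most $|\zeta|<1$.

We next compute $\omega_j(0)$ by the counting argument behind the distributional form of Little's law [20]. Since the arrivals are Poisson, $\lambda\omega_j(0)(x)$ is the rate of packets that have to wait, see $j$ arrivals while waiting, and start service alongside the configuration $x$. Under FCFS, these service starts are exactly the completions that occur with $j+1$ packets waiting and leave $x$ on the other servers. Thus
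$$\lambda\omega_j(0)=y_{j+1}D=y_0R^{j+1}D.$$

Given $(V,X)$, the variable $J$ is Poisson with mean $\lambda V$. For $0\le s\le\lambda$ and $0\le a\le1$, both $e^{-sV}a^J$ and $(a-s/\lambda)^J$ have conditional mean $e^{-(s+\lambda-\lambda a)V}$. Therefore,

$$\sum_{j\ge0}\omega_j(s)a^j=\sum_{j\ge0}\omega_j(0)(a-s/\lambda)^j=y_0R(\lambda I+sR-\lambda aR)^{-1}D=\frac{y_0R_s(I-aR_s)^{-1}D}{\lambda}.$$

Comparing coefficients proves the first identity in (19) for $s\le\lambda$. Both sides of that identity are analytic in $s>0$, so it holds for all $s\ge0$.

On the full plain configurations, $L\mathbf 1=-D\mathbf 1$ and $DN^\circ\mathbf 1=D\mathbf 1$. Multiplying (15) by $\mathbf 1$ gives $(I-R)(\lambda\mathbf 1-RD\mathbf 1)=0$, so $RD\mathbf 1=\lambda\mathbf 1$ there. Summing $\omega_j(s)\mathbf 1$ over $j$, we obtain
$$\mathbb E[e^{-sV};V>0]=\lambda y_0\big(\lambda(I-R)+sR\big)^{-1}\mathbf 1.$$
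Subtracting this from its value at $s=0$ and dividing by $s$ gives
$$\mathbb E\Big[\int_0^Ve^{-st}dt\Big]=y_0(I-R)^{-1}R\big(\lambda(I-R)+sR\big)^{-1}\mathbf 1.$$
Since $\lambda R(\lambda(I-R)+sR)^{-1}=R_s(I-R_s)^{-1}$, this is the second identity in (19) for $s>0$. The case $s=0$ follows by monotone convergence. ∎

### C. Proof of Lemma 7

Let $b=pc$ and $h_k=\int_0^\infty e^{-kt-bg(t)}dt$. The sequence $h_k$ is decreasing, and $h_0=M(b)$. Integrating the derivative of the integrand gives
$$b(h_{k+1}-h_k)-kh_k=-1.$$
In particular, $h_1=h_0-1/b$.

Reveal the labels at service starts, as in Section V. Between $V$ and $\tau$, let $K(t)$ be the number of new source 1 packets in service. It does not decrease during this period. When $K(t)=k$, the time $\tau$ occurs at rate $k$, and $K(t)$ increases by one at a rate $\beta$. This rate equals $p\lambda$ if a server is idle, $p(c-k)$ if the buffer is nonempty, and zero otherwise. In all cases, $\beta\le b$.

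Consider the bounded function of the state that equals $h_{K(t)}$ before $\tau$ and zero afterwards. Before $\tau$, its drift is
$$\beta(h_{k+1}-h_k)-kh_k\ge b(h_{k+1}-h_k)-kh_k=-1.$$
Since $\tau$ is almost surely finite, Dynkin's formula gives $\mathbb E[\tau-V]\ge\mathbb E[h_{K(V)}]$.

We have $K(V)=1$ if $V>0$, $J\ge1$, and the first new packet belongs to source 1. Otherwise, $K(V)=0$. By (9) at $s=0$, the first case has probability $p\rho C$. Hence
$$\Delta_1=\mathbb E[V]+\mathbb E[\tau-V]\ge\mathbb E[W]+M(pc)-\frac{\rho C}{c}.$$
Since $C/c=(1-\rho)\mathbb E[W]$, this is (23). ∎
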